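\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title[Exact rates for correlated random coefficient models]{Exact Rates and Efficiency Bounds for Correlated Random Coefficient Models without Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a linear model with $p$ continuous regressors whose random slopes have additive conditional means. Centorrino, Ullah and Xue (2019) state that the parametric part of this model, which contains the average partial effects, has a root-$n$ normal estimator. We show that the matrix inverted in their variance is always singular, and we replace their theorem. A penalized sieve estimator is jointly asymptotically normal under weaker global smoothness, and it attains the minimax rate for every linear combination of the parameters. When each slope is analytic near zero in its own regressor, the rate for an average partial effect is typically $\sqrt{\log n/n}$ if zero is interior to the support of that regressor, and $\log n\log\log n/\sqrt n$ if zero is an endpoint. In these two cases we find the efficiency bound in closed form and attain it under heteroskedasticity. If zero is outside the support, the rate is an explicit power of $n$.
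\end{abstract}

\maketitle

\section{Introduction}

Random slopes are a simple way to let agents respond differently to the same regressor. If agents know their slopes when they choose the regressor, least squares no longer estimates the mean response. Instruments are often unavailable, so it matters how accurately this mean can be learned without them.

Let $Y_i=\alpha_i+X_i\beta_i$, with $X_i$ a row vector of $p$ continuous regressors. For instance, $Y_i$ may be the change in an outcome between two periods and $X_i$ the change in $p$ treatments. \citet{CUX}, henceforth CUX, study the case where $E[\alpha_i|X_i]$ is constant and each $E[\beta_{ji}|X_i]$ is additive. Drop the index $i$, let $Z_j=(1,X_{-j})$, and let $W$ collect a constant, the regressors and their pairwise products. Separating from the $j$th conditional mean its linear projection on $Z_j$ gives their reduced form,
\begin{equation}\label{eq:model}
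Y=W\delta+Xb(X)+U,\qquad E[U|X]=0,\qquad b_j(x)=\sum_{l=1}^p b_{jl}(x_l),\qquad E[Z_j'b_j(X)]=0 .
\end{equation}
We take \eqref{eq:model}, with $\delta$ unrestricted, as the statistical model. The coefficient of $X_j$ in $\delta$ is the Average Partial Effect (APE) $E[\beta_{ji}]$ if $\beta_{ji}$ is uncorrelated with the other regressors, as CUX assume, or if those regressors have mean zero.

The main theorem of CUX (their Theorem 3.1) states that a series estimator satisfies $\sqrt n(\hat\delta-\delta)\to N(0,\Phi^{-1}\Omega\Phi^{-1})$. We show that $\Phi$ is singular for every continuous design, so that this statement cannot hold. We prove two results in its place, for any $p$.

The first result gives a joint normal limit for a penalized estimator, a consistent variance estimator, and the minimax rate for each linear combination $c'\delta$. In particular, it determines the combinations that can be estimated at the root-$n$ rate. The rates depend only on the smoothness of the $p$ diagonal components $b_{ll}$ near zero. Elsewhere, H\"older smoothness above $1/2$ suffices, whereas the conditions of CUX require smoothness above $1$.

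The second result assumes that each $b_{ll}$ is the sum of its Maclaurin series near zero, a case that motivates the smoothness condition of CUX. We compute the local asymptotic minimax bound, constant included, and show that our estimator attains it. This also settles, for this class, the problem of efficient estimation under heteroskedasticity that CUX leave open.

That average slopes can be irregular is known from \citet{GP}. Their trimmed estimator has a rate close to $n^{-1/3}$ in panels with as many periods as random coefficients. \citet{SU} and \citet{CJR} reduce its bias with local polynomials, and the latter approach $n^{-(m+1)/(2m+3)}$ with polynomials of order $m$. These two papers allow designs that we exclude, such as unbounded densities. With two periods, however, this approach accommodates only one regressor with a random slope, and it does not provide an efficiency bound at the irregular rate. \citet{dC} discuss average slopes in difference-in-differences designs.

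Several of our tools are borrowed. Self-normalized limits for irregular sieve functionals are developed by \citet{Newey} and \citet{CL}. The link between linear estimators and moduli of continuity is that of \citet{Donoho}. Efficient estimation of an analytic function at the rate $\sqrt{\log n/n}$ is studied by \citet{GL} and \citet{GLT}, and \citet{Ibr} treats observation on a bounded interval. Our contour formulas use Carleman's quenching method \citep[see][]{Aiz}, and power laws for noisy analytic continuation appear in \citet{GH} and \citet{Tref}. Our contribution is to reduce \eqref{eq:model} to at most $2p$ one-dimensional functionals, to compute their joint bound, and to attain it when the design and the error variance are unknown.

Section \ref{sec:iden} treats identification and Section \ref{sec:est} treats estimation. Section \ref{sec:concl} concludes. Proofs are in the Appendix.

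\subsection*{Notations} The vector $W$ has $d=1+p(p+1)/2$ entries. The unit vectors $e_0$ and $e_l$ of $\R^d$ select the constant and $X_l$, and $S_l$ is the $d\times p$ matrix with $X_lZ_l=WS_l$. We put $Q_l=E[Z_l'Z_l]$ and $\hat Q_l=E_n[Z_l'Z_l]$, where $E_n$ is the sample mean. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the Lebesgue $L^q$ norm. The constant $C$ may change from line to line. For symmetric matrices, $V\asymp\Lambda$ means $C^{-1}\Lambda\le V\le C\Lambda$ as quadratic forms.

\section{Identification}\label{sec:iden}

\begin{assumption}\label{ass:design}~
\begin{itemize}
\item[(i)] The support $\mathcal X$ of $X$ is a finite union of nondegenerate compact boxes with sides parallel to the axes, and its interior is connected. The density $f$ is bounded away from $0$ and $\infty$ on $\mathcal X$.
\item[(ii)] $\sigma^2(x)=E[U^2|X=x]$ is continuous and positive on $\mathcal X$, and $E[U^4|X]$ is bounded.
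\end{itemize}
\end{assumption}

Let $I_l$ be the support of $X_l$. Choose a radius $R_l>0$ such that, after changing the sign of $X_l$ if necessary, the window $A_l=I_l\cap[-R_l,R_l]$ has one of the forms
\[
[-R_l,R_l],\qquad [0,R_l],\qquad [\rho_l,R_l]\ \text{ with }0<\rho_l<R_l .
\]
Such a radius always exists. We call $X_l$ \emph{two-sided}, \emph{one-sided} or \emph{separated}, respectively. For each $l$ we measure smoothness on $A_l$ by a Sobolev or a Maclaurin seminorm:
\begin{align}
[g]_l^2&=\sum_{k=1}^{s_l}\int_{A_l}(g^{(k)})^2, && s_l\ge1\text{ an integer},\tag{S}\\
[g]_l^2&=\sum_{k\ge1}R_l^{2k}g_k^2+\int_{A_l}(g')^2, && g(t)=\sum_{k\ge0}g_kt^k\ \text{ on the interior of }A_l .\tag{M}
\end{align}

\begin{assumption}\label{ass:smooth} Each $b_{jl}$ is continuous on $I_l$, and the following hold.
\begin{itemize}
\item[(i)] For some $r\in(1/2,1)$, $b_{jl}$ is H\"older of order $r$ on $I_l$ if $j\ne l$, and on $I_l\setminus A_l$ if $j=l$.
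\item[(ii)] $[b_{ll}]_l<\infty$ for each $l$. If $X_l$ is separated, its seminorm is \textup{(M)}.
\end{itemize}
\end{assumption}

Part (ii) is local. CUX take $b$ to be infinitely differentiable at zero. If $0\in I_l$, this implies (S) for any given $s_l$ once $R_l$ is small enough.

\begin{proposition}\label{prop:iden}
Under Assumptions \ref{ass:design} and \ref{ass:smooth}, $\delta$ is identified. If $X_l$ is separated and $b_{ll}$ is only required to be infinitely differentiable on $\R$, then $\delta$ is not identified.
\end{proposition}

The origin need not belong to $\mathcal X$, so no unit needs to have all its regressors close to zero. Assumption 2.1(iv) of CUX bounds the eigenvalues of $E[X'X|X_l=t]$ away from zero. Since $t^2$ is a diagonal entry of this matrix, that condition makes every regressor separated. We cover that case but do not impose it.

The matrix $\Phi$ of CUX is defined by $c'\Phi c=\inf_bE[(Wc+Xb(X))^2]$, where $b$ ranges over smooth additive functions with $E[Z_j'b_j(X)]=0$.

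\begin{proposition}\label{prop:sing}
If $X$ is bounded and has a density, then $\Phi$ is singular. This remains true if the infimum is restricted to polynomials.
\end{proposition}

\section{Estimation}\label{sec:est}

We observe an i.i.d.\ sample from \eqref{eq:model}.

\subsection{A Penalized Sieve Estimator}

Set aside $\lceil\sqrt n\rceil$ observations, and partition $\mathcal X$ into boxes with sides of order $1/\log n$. Let $\hat\sigma^2(x)$ be the sample variance of $Y$ among the observations set aside in the box containing $x$, and put $\hat w=1/\hat\sigma^2$. A vanishing fraction of the sample is used in this way, and we keep the symbol $n$ for the size of the rest.

Partition each $I_l$ into intervals with lengths of order $1/K$, with the endpoints of $A_l$ among the knots. The sieve consists of the additive functions $b$ such that $b_{jl}$ is piecewise affine for $j\neq l$, $tb_{ll}(t)$ is piecewise affine on $I_l\setminus A_l$, and $[b_{ll}]_l<\infty$. Jumps at the knots are allowed. Over $\gamma\in\R^d$ and $b$ in the sieve, let $(\hat\delta,\hat b)$ minimize
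\begin{equation}\label{eq:est}
E_n\big[\hat w(X)\{Y-W\gamma-Xb(X)\}^2\big]+\lambda\sum_{l=1}^p[b_{ll}]_l^2\quad\text{subject to}\quad E_n[Z_j'b_j(X)]=0,\ \ j\le p .
\end{equation}
This is a ridge regression. It has a unique solution with probability tending to one, and we define the estimator arbitrarily otherwise. We can write $\hat\delta=E_n[\hat k(X)Y]$ for known weights $\hat k$. The variance estimator is
\[
\hat V=E_n[\hat\sigma^2\hat k\hat k']+E_n[\hat\chi\hat\chi'],\qquad \hat\chi=\sum_jS_j\hat Q_j^{-1}Z_j'\hat b_j(X).
\]
Its second term accounts for imposing the constraints in the sample.

\subsection{Asymptotic properties}

With $x_l=t$ held fixed, define
\[
\omega_l(t)=S_lQ_l^{-1}\int z_l'f(x)\,dx_{-l},\qquad M_l(t)=\int z_l'z_l\,\frac{f(x)}{\sigma^2(x)}\,dx_{-l}.
\]

\begin{assumption}\label{ass:est}~
\begin{itemize}
\item[(i)] If $0\in I_l$, then $M_l$, restricted to $I_l$, is continuous at $0$, and $\int_{I_l}|\omega_l(t)-\omega_l(0)|^2t^{-2}dt<\infty$.
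\item[(ii)] $K\log n/n\to0$ and $\sqrt nK^{-r}\to0$.
\item[(iii)] $n\lambda=O(1)$ and $\log(1/\lambda)/\log n\to1$.
\end{itemize}
\end{assumption}

Part (i) holds if $\mathcal X$ is a box and $f$ is Lipschitz on it. Part (ii) holds for every $r>1/2$ if $K\asymp n/\log^2n$. By comparison, Assumption 3.3(iii) of CUX forces $K=O(\sqrt n)$, and undersmoothing then requires $r>1$.

Put $v_l=\omega_l(0)$, which is zero for a separated regressor, and
\[
\tilde\omega_l(t)=\frac{\omega_l(t)-v_l1\{t\in A_l\}}{t},\qquad u_l=e_0-\int_{I_l}\tilde\omega_l .
\]
For a separated regressor put $\tau_l=\frac4\pi\arctan\sqrt{\rho_l/R_l}\in(0,1)$. Define
\[
T_l(\lambda)=\begin{cases}
\lambda^{-1/(2s_l+2)}&\text{under (S)},\\
\log(1/\lambda)&\text{under (M), $X_l$ two-sided},\\
\log^2(1/\lambda)&\text{under (M), $X_l$ one-sided},\\
\lambda^{-\tau_l}&\text{under (M), $X_l$ separated}.
\end{cases}
\]
Let $u_l(\lambda)=u_l-v_l\log T_l(\lambda)$ if $X_l$ is one-sided, and $u_l(\lambda)=u_l$ otherwise. All rates are described by the matrix
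\[
\Lambda(\lambda)=\Id+\sum_{l=1}^pT_l(\lambda)\big\{u_l(\lambda)u_l(\lambda)'+v_lv_l'\big\}.
\]

To state uniform results, call a sequence $(P_n)$ of laws \emph{admissible} if the following hold. Each $P_n$ satisfies \eqref{eq:model} and Assumption \ref{ass:smooth}, with the same density $f$. The conditional variances converge uniformly to $\sigma^2$. Finally, $|\delta|$, the sup norms, H\"older constants and seminorms of the $b_{jl}$, and $E[U^4|X]$ are bounded uniformly in $n$. A constant sequence is admissible.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:design}, \ref{ass:smooth} and \ref{ass:est} hold. Along every admissible sequence there are nonrandom matrices $V_n\asymp\Lambda(\lambda)$ for which \textup{(i)} and \textup{(ii)} hold.
\begin{itemize}
\item[(i)] $\sqrt nV_n^{-1/2}(\hat\delta-\delta)=O_P(1)$ and $V_n^{-1/2}\hat VV_n^{-1/2}\overset{p}{\to}\Id$.
\item[(ii)] If $n\lambda\to0$, then $\sqrt nV_n^{-1/2}(\hat\delta-\delta)\overset{d}{\to}N(0,\Id)$.
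\end{itemize}
The rate obtained with $\lambda=1/n$ is optimal in every direction and at every law:
\begin{itemize}
\item[(iii)] For each law $P$ satisfying the assumptions there is $\eta>0$ with the following property. For every $c\ne0$ there is an admissible sequence $(P_n)$ such that all estimators $\tilde t_n$ satisfy
\[
\liminf_{n}\max_{P'\in\{P,P_n\}}P'\Big(|\tilde t_n-c'\delta(P')|\ge\eta\sqrt{c'\Lambda(1/n)c/n}\Big)\ge\frac14 .
\]
\end{itemize}
\end{theorem}

Parts (i) and (ii) justify Wald tests and confidence sets based on $\hat V$, with no need to know which directions are regular. The theorem also shows that $c'\delta$ can be estimated at the root-$n$ rate, along all admissible sequences, if and only if
\[
c'u_l=c'v_l=0\qquad\text{for all }l .
\]
These directions form a subspace of dimension at least $(p-1)(p-2)/2$. It never contains the intercept, because $e_0'u_l=1$.

The APE of $X_l$ involves only the $l$th term of the sum in $\Lambda$. Table \ref{tab} gives its minimax rate when $e_l'v_l\neq0$, or $e_l'u_l\ne0$ in the separated case. These conditions hold, for example, if $X_{-l}$ has mean zero or is independent of $X_l$, since $e_l'\omega_l$ is then the density of $X_l$.

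\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
&two-sided&one-sided&separated\\ \hline
(S), order $s$&$n^{-(2s+1)/(4s+4)}$&$n^{-(2s+1)/(4s+4)}\log n$&not identified\\
(M)&$\sqrt{\log n/n}$&$\log n\,\log\log n/\sqrt n$&$n^{-(1-\tau_l)/2}$\\ \hline
\end{tabular}
\caption{Minimax rate for the APE of $X_l$.}\label{tab}
\end{table}

\subsection{Efficiency}

Suppose now that (M) holds for every $l$ and that no regressor is separated. Let $D_n$ be the diagonal matrix with the following entries:
\begin{itemize}
\item $\log n\log\log n$ for each term of $W$ that contains a one-sided regressor;
\item $\log n$ for the constant, if some regressor is one-sided;
\item $\sqrt{\log n}$ in all other cases.
\end{itemize}
Let $\Pi$ be the projection on the coordinates in the last group. Let $\nu_l$ be the first diagonal entry of $M_l(0)^{-1}$, and put
\[
\Sigma=\sum_{l\text{ two-sided}}\frac{2\nu_l}{\pi^2R_l}\,\Pi\big(u_lu_l'+\pi^2v_lv_l'\big)\Pi+\sum_{l\text{ one-sided}}\frac{\nu_l}{\pi^2R_l}(e_0-2v_l)(e_0-2v_l)' .
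\]
A loss $\ell\ge0$ is \emph{bowl-shaped} if its sublevel sets are closed, convex and symmetric.

\begin{theorem}\label{th:eff}
In this setting, let Assumptions \ref{ass:design}, \ref{ass:smooth} and \ref{ass:est} hold, with $n\lambda\to0$.
\begin{itemize}
\item[(i)] Along every admissible sequence,
\[
\sqrt n\,D_n^{-1}(\hat\delta-\delta)\overset{d}{\longrightarrow}N(0,\Sigma).
\]
\item[(ii)] For each law $P$ satisfying the assumptions there are admissible sequences $(P_{n,y})$, indexed by $y$ in a Euclidean space, with $P_{n,0}=P$, such that all estimators $\tilde\delta_n$ and all bowl-shaped losses satisfy
\[
\sup_{\mathcal Y\text{ finite}}\liminf_n\max_{y\in\mathcal Y}E_{P_{n,y}}\ell\Big(\sqrt nD_n^{-1}\{\tilde\delta_n-\delta(P_{n,y})\}\Big)\ge\int\ell\,dN(0,\Sigma).
\]
\end{itemize}
Hence $\hat\delta$ is locally asymptotically minimax for every bounded continuous bowl-shaped loss.
\end{theorem}

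The choices $K\asymp n/\log^2n$ and $\lambda=1/(n\log n)$ satisfy the conditions of the theorem for every design.

\begin{example}[Scalar case]
Let $p=1$, so that $\delta=(\alpha,\beta)'$ and $\nu_1=\sigma^2(0)/f(0)$. If $X$ is two-sided, then
\[
\sqrt{\frac n{\log n}}(\hat\beta-\beta)\overset{d}{\to}N\bigg(0,\ \frac{2\sigma^2(0)}{R_1f(0)}\Big\{f(0)^2+\Big(\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(t)}t\,dt\Big)^2\Big\}\bigg).
\]
If $X$ is one-sided, as is a treatment dose that starts at zero, then
\[
\frac{\sqrt n}{\log n\log\log n}(\hat\beta-\beta)\overset{d}{\to}N\Big(0,\ \frac{4\sigma^2(0)f(0)}{\pi^2R_1}\Big).
\]
\end{example}

\begin{example}[Independent regressors]
Here $\omega_l=e_lf_l$, with $f_l$ the density of $X_l$. All interaction coefficients are therefore estimable at the root-$n$ rate, and no APE is. If $\sigma^2$ is constant, then
\[
\nu_l=\frac{\sigma^2}{f_l(0)}\Big\{1+\sum_{j\ne l}\frac{(EX_j)^2}{\mathrm{Var}(X_j)}\Big\}.
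\]
The bound for the APE of $X_l$ is the scalar bound multiplied by the factor in braces. Other correlated slopes thus cost nothing when their regressors have mean zero.
\end{example}

\section{Conclusions}\label{sec:concl}

In the additive correlated random coefficient model, root-$n$ estimation fails in at least one and at most $2p$ dimensions. One penalized regression gives the optimal rate in every direction and, with slight undersmoothing, valid joint inference. Under local analyticity it is efficient when each marginal support contains zero. For Sobolev classes and for separated regressors we obtain exact rates but not exact constants. We also treat $s_l$ and $R_l$ as known, and we do not study adaptation to them.

\appendix
\section{Appendix}

\subsection{Preamble}

We use a parametrization that does not involve the law of $X$. A parameter $\theta$ consists of $\gamma\in\R^d$, numbers $a_l$, and bounded functions $g_{jl}$ on $I_l$ with $[\theta]^2:=\sum_l[g_{ll}]_l^2<\infty$. Put
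\[
G_j(x)=\sum_lg_{jl}(x_l),\qquad h_l(t)=a_l+tg_{ll}(t),\qquad \bh_l=\big(h_l,(g_{jl})_{j\ne l}\big)',
\]
and
\begin{align*}
m_\theta(X)&=W\gamma+\sum_la_l+\sum_jX_jG_j(X)=W\gamma+\sum_lZ_l\bh_l(X_l),\\
\delta(\theta)&=\gamma+e_0\sum_la_l+\sum_jS_jQ_j^{-1}E[Z_j'G_j].
\end{align*}
Then $m_\theta=W\delta(\theta)+Xb$, where $b_j=G_j-Z_jQ_j^{-1}E[Z_j'G_j]$ satisfies the constraints in \eqref{eq:model}. Define $\delta_n(\theta)$ and $b^\theta_{n,j}$ in the same way, with $E_n$ and $\hat Q_j$ in place of $E$ and $Q_j$.

An affine function can be removed from any entry of $\bh_l$ and absorbed in $\gamma$. This changes none of $m_\theta$, $[\theta]$, $\delta(\theta)$, $\delta_n(\theta)$ and $b^\theta_{n,j}$. We identify parameters related in this way and call the resulting space $\Theta$. Each element has a unique \emph{normalized} representative, in which the entries of $\bh_l$ are orthogonal to the affine functions in $L^2(I_l)$. Let $\Theta_K$ be the subspace where $(g_{jl})$ belongs to the sieve. We use the quadratic forms
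\[
\|\theta\|_\lambda^2=E[m_\theta^2/\sigma^2]+\lambda[\theta]^2,\qquad \|\theta\|_n^2=E_n[\hat wm_\theta^2]+\lambda[\theta]^2,
\]
and the associated bilinear forms. Problem \eqref{eq:est} is equivalent to minimizing $E_n[\hat w(Y-m_\theta)^2]+\lambda[\theta]^2$ over $\Theta_K$. If $\hat\theta$ is the minimizer, then $\hat\delta=\delta_n(\hat\theta)$ and $\hat b_j=b^{\hat\theta}_{n,j}$.

For $h=a+tg$ define
\[
\|h\|_{A_l}^2=\int_{A_l}h^2+\lambda[g]_l^2,\qquad
B_l(h)=\begin{cases}\int_{A_l}g&X_l\text{ two-sided},\\ \int_{A_l}g+a\log T_l(\lambda)&X_l\text{ one-sided},\\ 0&X_l\text{ separated}.\end{cases}
\]
The contribution of $g_{ll}$ to $\delta(\theta)$ is $\int g_{ll}\omega_l=v_l\int_{A_l}g_{ll}+\int(h_l-a_l)\tilde\omega_l$, and $\tilde\omega_l\in L^2$. Hence, for any representative,
\begin{equation}\label{eq:dec}
\delta(\theta)=\sum_l\big\{u_l(\lambda)a_l+v_lB_l(h_l)\big\}+O\Big(|\gamma|+\sum_l\|\bh_l\|_2\Big).
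\end{equation}
For the normalized representative, Lemma \ref{lem:stab} bounds both the remainder and $\|h_l\|_{A_l}$ by $C\|\theta\|_\lambda$.

Let $\bar\tau<1$ be the maximum of $3/4$ and the $\tau_l$ of the separated regressors. Put $\zeta^2=K+\lambda^{-\bar\tau}$, so that $\zeta^2\log n/n\to0$. A piecewise affine function has sup norm at most $C\sqrt K$ times its $L^2$ norm. Also, $g_{ll}=(h_l-a_l)/t$ with $|t|\ge R_l$ outside $A_l$. Lemmas \ref{lem:stab} and \ref{lem:one}(ii) therefore give, for normalized $\theta\in\Theta_K$,
\begin{equation}\label{eq:sup}
|\gamma|+\sum_l|a_l|+\sum_{j,l}\|g_{jl}\|_\infty\le C\zeta\|\theta\|_\lambda .
\end{equation}
The spaces defined by (S) and (M) are complete modulo constants. So $(\Theta_K,\|\cdot\|_\lambda)$ is a separable Hilbert space, on which $\delta(\cdot)$ and $\theta\mapsto m_\theta(x)$ are continuous.

\subsection{Proof of Propositions \ref{prop:iden} and \ref{prop:sing}}

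Suppose that $m_\theta=0$, with $\theta$ normalized. Lemma \ref{lem:stab} gives $\gamma=0$ and $\bh_l=0$, so $a_l+tg_{ll}(t)=0$ on $I_l$. If $0\in I_l$, letting $t\to0$ gives $a_l=0$. If $X_l$ is separated, the identity extends analytically to $|t|<R_l$, with the same conclusion. Thus $\theta=0$ and $\delta(\theta)=0$, which proves identification.

Conversely, let $X_l$ be separated. Take $a_l=1$, take a smooth $g_{ll}$ equal to $-1/t$ on $I_l$, and set all other entries to zero. Then $m_\theta=0$ but $\delta(\theta)=u_l\ne0$.

For Proposition \ref{prop:sing}, take $a_1=1$, $g_{11}(t)=-t/(t^2+\epsilon^2)$, and all other entries zero. Then $e_0'\delta(\theta)=1$ and $m_\theta=\epsilon^2/(X_1^2+\epsilon^2)$. The smallest eigenvalue of $\Phi$ is at most $\delta(\theta)'\Phi\,\delta(\theta)\le E[m_\theta^2]$, which tends to $0$ with $\epsilon$. By the Weierstrass theorem, $g_{11}$ may be replaced by a polynomial. \qed

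\subsection{Proof of Theorem \ref{th:main}}

\emph{Step 1: the variance.} Let $\vartheta_c\in\Theta_K$ represent $\theta\mapsto c'\delta(\theta)$ for $\langle\cdot,\cdot\rangle_\lambda$. Define matrices by
\[
c'\Upsilon(\lambda)c=\|\vartheta_c\|_\lambda^2=\sup_{\theta\in\Theta_K}\frac{(c'\delta(\theta))^2}{\|\theta\|_\lambda^2},\qquad c'\Omega_nc=E[m_{\vartheta_c}^2/\sigma^2].
\]
By \eqref{eq:dec} and Lemma \ref{lem:one}(i), $\Upsilon(\lambda)\le C\Lambda(\lambda)$.

For the converse, consider the following finite set $\mathcal T\subset\Theta_K$. Either $\gamma$ is a coordinate vector, or one $h_l$ is a function from Lemma \ref{lem:one}(iii), extended by zero outside $A_l$. All other entries vanish. These parameters have $\|\theta\|_\lambda\le C$. The first kind gives $c'\delta(\theta)$ equal to a coordinate of $c$. By \eqref{eq:dec}, the second kind gives $\sqrt{T_l}\,c'u_l(\lambda)+O(|c|)$ or $\sqrt{T_l}\,c'v_l+O(|c|)$. Hence
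\begin{equation}\label{eq:test}
c'\Lambda(\lambda)c\le C\max_{\theta\in\mathcal T}(c'\delta(\theta))^2 .
\end{equation}
Thus $\Upsilon(\lambda)\asymp\Lambda(\lambda)$, uniformly in $K$ and in small $\lambda$.

Fix $\epsilon\in(0,1)$. We have $c'\delta(\vartheta_c)=c'\Upsilon(\lambda)c$ and $\|\vartheta_c\|^2_{\epsilon\lambda}\le c'\Omega_nc+\epsilon c'\Upsilon(\lambda)c$. Using $\vartheta_c$ in the supremum that defines $\Upsilon(\epsilon\lambda)$ gives
\begin{equation}\label{eq:frac}
\frac{(c'\Upsilon(\lambda)c)^2}{c'\Upsilon(\epsilon\lambda)c}-\epsilon\,c'\Upsilon(\lambda)c\le c'\Omega_nc\le c'\Upsilon(\lambda)c .
\end{equation}
For small $\lambda$, the ratio $T_l(\epsilon\lambda)/T_l(\lambda)$ lies in $[1,2\epsilon^{-\bar\tau}]$. The difference $u_l(\lambda)-u_l(\epsilon\lambda)$ is either zero or $v_l$ times the logarithm of this ratio. Therefore
\[
\Upsilon(\epsilon\lambda)\le C\epsilon^{-\bar\tau}\log^2(2/\epsilon)\,\Upsilon(\lambda),
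\]
with $C$ free of $\epsilon$. Choose $\epsilon$ so that this factor is at most $1/(2\epsilon)$. Then \eqref{eq:frac} gives $\Omega_n\ge\epsilon\Upsilon(\lambda)$.

Let $\chi=\sum_jS_jQ_j^{-1}Z_j'b_j(X)$, which is bounded and has mean zero. Put $\Gamma_n=E[\chi\chi']$ and $V_n=\Omega_n+\Gamma_n$. Since $\Lambda\ge\Id$, we have $V_n\asymp\Lambda(\lambda)$.

\emph{Step 2: sample analogues.} There are $O(\log^pn)$ boxes in the definition of $\hat\sigma^2$, each with probability of order $\log^{-p}n$. By Chebyshev's inequality and a union bound, the sample variances in the boxes are uniformly consistent for their population values. The regression functions of an admissible sequence are equicontinuous, so $\sup|\hat\sigma^2-\sigma^2|=o_P(1)$.

By \eqref{eq:sup}, the representer of $\theta\mapsto m_\theta(X_i)/\sigma(X_i)$ has norm at most $C\zeta$. Its second-moment operator has norm at most one. Lemma \ref{lem:rud} and the consistency of $\hat w$ give
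\begin{equation}\label{eq:gram}
\sup_{\theta\in\Theta_K,\ \|\theta\|_\lambda\le1}\big|E_n[\hat wm_\theta^2]-E[m_\theta^2/\sigma^2]\big|=o_P(1).
\end{equation}
Next,
\[
\delta_n(\theta)-\delta(\theta)=\sum_jS_j\big\{\hat Q_j^{-1}(E_n-E)[Z_j'G_j]+(\hat Q_j^{-1}-Q_j^{-1})E[Z_j'G_j]\big\}.
\]
Each entry of $Z_j'G_j(X_i)$ is a linear functional of normalized $\theta$, with a representer of norm at most $C\zeta$. The centered mean of these i.i.d.\ representers has expected squared norm at most $C\zeta^2/n$. Also $\hat Q_j^{-1}-Q_j^{-1}=O_P(n^{-1/2})$. So $\delta_n-\delta$ has operator norm $O_P(\zeta/\sqrt n)=o_P(1)$ on $\Theta_K$.

Let $\mathcal F$ be generated by the regressors and the observations set aside. We work on an event in $\mathcal F$, of probability tending to one, on which $\hat w$ and $\hat Q_j^{-1}$ are bounded and $\frac12\|\theta\|_\lambda\le\|\theta\|_n\le2\|\theta\|_\lambda$ on $\Theta_K$. There $\hat\theta$ exists and is unique. Let $\hat\vartheta_c$ represent $c'\delta_n(\cdot)$ for $\langle\cdot,\cdot\rangle_n$. Both the inner product and the functional converge in operator norm, and $|c|\le C\|\vartheta_c\|_\lambda$. Hence
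\begin{equation}\label{eq:rep}
\|\hat\vartheta_c-\vartheta_c\|_\lambda=o_P(1)\|\vartheta_c\|_\lambda\quad\text{uniformly in }c .
\end{equation}

\emph{Step 3: expansion.} Let $\theta_0$ be the true parameter, with $\gamma=\delta$, $a_l=0$ and $g_{jl}=b_{jl}$. Define $\theta_K\in\Theta_K$ by linear interpolation of the $b_{jl}$ with $j\ne l$, and of $tb_{ll}(t)$ outside $A_l$. All components change by $O(K^{-r})$ uniformly, and $[\theta_K]=[\theta_0]\le C$.

Let $\mathcal L$ be an $\mathcal F$-measurable continuous linear functional on $\Theta_K$, with representer $\vartheta$ for $\langle\cdot,\cdot\rangle_n$. The first-order condition is $\langle\hat\theta,\vartheta\rangle_n=E_n[\hat wYm_\vartheta]$. Thus
\begin{align}
\mathcal L(\hat\theta-\theta_K)&=E_n[\hat wm_\vartheta U]+E_n[\hat wm_\vartheta(m_{\theta_0}-m_{\theta_K})]-\lambda[\vartheta,\theta_K]\notag\\
&=E_n[\hat wm_\vartheta U]+O\big(\|\vartheta\|_n(K^{-r}+\sqrt\lambda)\big),\label{eq:lin}
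\end{align}
by the Cauchy--Schwarz inequality. Moreover,
\[
\delta_n(\theta_K)-\delta=\sum_jS_j\hat Q_j^{-1}E_n[Z_j'b_j]+O(K^{-r})=E_n[\chi]+o_P(n^{-1/2}).
\]
Fix a unit vector $y$ and put $c=V_n^{-1/2}y$, so that $|c|$ and $\|\vartheta_c\|_\lambda$ are bounded. Taking $\mathcal L=c'\delta_n$ gives
\begin{equation}\label{eq:exp}
\sqrt n\,c'(\hat\delta-\delta)=\Delta_1+\Delta_2+O_P(\sqrt{n\lambda})+o_P(1),
\end{equation}
where $\Delta_1=\sqrt nE_n[\hat wm_{\hat\vartheta_c}U]$ and $\Delta_2=\sqrt nE_n[c'\chi]$.

By \eqref{eq:gram} and \eqref{eq:rep},
\begin{equation}\label{eq:var}
E_n[\hat wm_{\hat\vartheta_c}^2]=c'\Omega_nc+o_P(1).
\end{equation}
Given $\mathcal F$, $\Delta_1$ is a sum of independent centered terms, and \eqref{eq:var} shows that its variance is $c'\Omega_nc+o_P(1)$. By \eqref{eq:sup}, the fourth moments of these terms sum to $O_P(\zeta^2/n)$. Lyapunov's theorem gives
\[
E[e^{it\Delta_1}|\mathcal F]=e^{-t^2c'\Omega_nc/2}+o_P(1).
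\]
The variable $\Delta_2$ is $\mathcal F$-measurable and $c'\chi$ is bounded, so $E[e^{it\Delta_2}]=e^{-t^2c'\Gamma_nc/2}+o(1)$. Since $c'V_nc=1$, we obtain $\Delta_1+\Delta_2\overset{d}{\to}N(0,1)$. With \eqref{eq:exp}, this proves (ii) and the first claim of (i).

\emph{Step 4: the variance estimator.} We have $c'\hat k=\hat wm_{\hat\vartheta_c}$, so \eqref{eq:var} deals with the first term of $c'\hat Vc$. For the second term, apply \eqref{eq:lin} to $\mathcal L(\theta)=b^\theta_{n,j}(X_i)$, whose norm is at most $C\zeta$, and average over $i$. This gives
\[
E\Big[E_n\big[(\hat b_j-b^{\theta_K}_{n,j})^2\big]\Big|\mathcal F\Big]\le C\zeta^2(n^{-1}+K^{-2r}+\lambda)\to0 .
\]
Also $\sup|b^{\theta_K}_{n,j}-b_j|=o_P(1)$. Hence $E_n[\hat\chi\hat\chi']=\Gamma_n+o_P(1)$ and $c'\hat Vc\overset{p}{\to}1$. Polarization in $y$ completes the proof of (i).

\emph{Step 5: the lower bound.} Take $\lambda=1/n$, and let $\theta_n\in\mathcal T$ attain the maximum in \eqref{eq:test}. By Lemma \ref{lem:one}(ii), its entries are $O(n^{\bar\tau/2})$ uniformly. Let $P_n$ be the law that Lemma \ref{lem:tilt} associates with $\eta_0\theta_n$, for a small $\eta_0>0$.

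The function $g_{ll}$ in $\theta_n$ equals $-a_l/t$ outside $A_l$. It is continuous on $I_l$, because $h_l$ vanishes at the endpoints of $A_l$ of modulus $R_l$. Moreover $n^{-1/2}[\theta_n]\le C$. So $(P_n)$ is admissible, with bounds that exceed those of $P$ by at most $C\eta_0+o(1)$.

The chi-square divergence between the $n$-fold products is at most $(1+C\eta_0^2/n)^n-1$. For small $\eta_0$, their total variation distance is therefore at most $1/2$. Any estimator then errs by at least half of $|c'\delta(P_n)-c'\delta(P)|$, with probability at least $1/4$, under one of the two laws. This difference equals $\eta_0n^{-1/2}|c'\delta(\theta_n)|$, and \eqref{eq:test} gives (iii). \qed

\subsection{Proof of Theorem \ref{th:eff}}

The matrix $M_l(0)$ is positive definite, since the section of $\mathcal X$ at $x_l=0$ contains a nondegenerate box. Let $\iota$ be the first unit vector of $\R^p$. For each function $q_{li}$ of Lemma \ref{lem:one}(iv), extended by zero outside $A_l$, let $\theta^{li}$ be the parameter with
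\[
\bh_l=\nu_l^{-1/2}M_l(0)^{-1}\iota\,q_{li}
\]
and all other entries zero. Its first entry is $h_l=\nu_l^{1/2}q_{li}$.

Take any $\theta$ and expand $m_\theta$ in $E[m_{\theta^{li}}m_\theta/\sigma^2]$. The term $Z_l\bh_l$ of $m_\theta$ contributes
\[
\nu_l^{-1/2}\int q_{li}(t)\,\iota'M_l(0)^{-1}M_l(t)\,\bh_l(t)\,dt .
\]
The other terms contribute at most $C\|q_{li}\|_1(|\gamma|+\sum_k\|\bh_k\|_2)$, because $f/\sigma^2$ is bounded. Since $q_{li}^2$ concentrates at zero, we have $\|q_{li}\|_1\to0$ and $\|q_{li}(M_l-M_l(0))\|_2\to0$. Also $\sqrt\lambda\,[\theta^{li}]\to0$. Therefore, uniformly in $\theta$,
\begin{equation}\label{eq:pair}
\langle\theta^{li},\theta\rangle_\lambda=\nu_l^{-1/2}\int q_{li}h_l+o\Big(|\gamma|+\sum_k\|\bh_k\|_2+\sqrt\lambda\,[\theta]\Big).
\end{equation}
Applied to the $\theta^{li}$ themselves, this shows that their Gram matrix tends to the identity.

If $X_l$ is two-sided, then $\sqrt{T_l}D_n^{-1}\to\Pi$. If $X_l$ is one-sided, then $v_l$ and $u_l-e_0$ are supported on the terms of $W$ that contain $X_l$, and $\log T_l\sim2\log\log n$. In that case
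\[
\sqrt{T_l}D_n^{-1}u_l(\lambda)\to e_0-2v_l,\qquad \sqrt{T_l}D_n^{-1}v_l\to0 .
\]
Combine these limits with \eqref{eq:dec}, \eqref{eq:pair} and Lemma \ref{lem:one}(i) and (iv), for normalized $\theta$. We obtain, uniformly on $\Theta$,
\begin{equation}\label{eq:finite}
D_n^{-1}\delta(\theta)=\sum_{l,i}\xi_{li}\langle\theta^{li},\theta\rangle_\lambda+o(\|\theta\|_\lambda).
\end{equation}
Here
\[
\xi_{l1}=\sqrt{\frac{2\nu_l}{\pi^2R_l}}\,\Pi u_l,\qquad \xi_{l2}=\sqrt{\frac{2\nu_l}{R_l}}\,\Pi v_l
\]
for a two-sided regressor, and $\xi_{l1}=\sqrt{\nu_l/(\pi^2R_l)}\,(e_0-2v_l)$ for a one-sided one. The matrix $\Xi$ with columns $\xi_{li}$ satisfies $\Xi\Xi'=\Sigma$.

\emph{Part (i).} The Lipschitz constant of $q_{li}$ is $o(\lambda^{-1/2})$. Assumption \ref{ass:est} and $r<1$ imply $K^2\lambda\to\infty$. Interpolating the off-diagonal components of $\theta^{li}$ thus gives an element of $\Theta_K$ at distance $o(1)$ from $\theta^{li}$. By \eqref{eq:finite}, $D_n^{-1}\Upsilon(\lambda)D_n^{-1}\to\Sigma$.

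The same limit holds with $\epsilon\lambda$ in place of $\lambda$. Apply \eqref{eq:frac} to $D_n^{-1}c$, and let $n\to\infty$ and then $\epsilon\to0$. If $c'\Sigma c=0$, only the upper bound is needed. This gives $D_n^{-1}\Omega_nD_n^{-1}\to\Sigma$. Since $\Gamma_n$ is bounded, $D_n^{-1}V_nD_n^{-1}\to\Sigma$, and Theorem \ref{th:main}(ii) gives the result.

\emph{Part (ii).} Take $\lambda=1/n$ and put $\theta_y=\sum y_{li}\theta^{li}$. By Lemma \ref{lem:one}(ii), its entries are $O(n^{\bar\tau/2})$ uniformly. Let $P_{n,y}$ be the law that Lemma \ref{lem:tilt} associates with $\theta_y$. The seminorm of $n^{-1/2}\theta_y$ and the Lipschitz constants of its off-diagonal components tend to zero. As in Step 5 above, $(P_{n,y})$ is admissible.

The variables $n^{-1/2}m_{\theta_y}\psi_n$ of Lemma \ref{lem:tilt} are centered, linear in $y$ and uniformly $o(1)$. Also $E[m_{\theta_y}^2\psi_n^2]\to|y|^2$. A second-order expansion of the logarithm and Lindeberg's theorem give, under $P$,
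\[
\log\frac{dP_{n,y}^{\otimes n}}{dP^{\otimes n}}=y'\Delta_n-\frac{|y|^2}2+o_P(1),\qquad \Delta_n\overset{d}{\to}N(0,\Id).
\]
By \eqref{eq:finite}, $\sqrt nD_n^{-1}\{\delta(P_{n,y})-\delta(P)\}\to\Xi y$. Under these two conditions, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW} states that the left side of (ii) is at least $\int\ell\,dN(0,\Xi\Xi')$. \qed

\subsection{Additional Lemmas}

The first lemma is an analogue, for our model, of the inequality for additive functions in \citet{Stone}.

\begin{lemma}\label{lem:stab}
Every normalized $\theta$ satisfies $|\gamma|+\sum_l\|\bh_l\|_2\le C(E[m_\theta^2])^{1/2}$.
\end{lemma}

\begin{proof}
On a box contained in $\mathcal X$, subtract from $m_\theta$ its Lebesgue projection on the functions that are affine in $x_l$ for each $x_{-l}$. This operation is a contraction in $L^2$. It annihilates $W\gamma$ and each $Z_k\bh_k$ with $k\ne l$. What remains is $z_l\bh_l^\perp(x_l)$, where $\bh_l^\perp$ is $\bh_l$ minus its affine projection on the $l$th edge of the box. The entries of $z_l$ are linearly independent on the box, so $\|\bh_l^\perp\|_2\le C(E[m_\theta^2])^{1/2}$ on that edge.

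Join the boxes that make up $\mathcal X$ by paths in its interior, and cover the paths by finitely many open boxes contained in $\mathcal X$. The $l$th edges of all these boxes cover $I_l$ and are linked by overlaps of positive length. If a function is within $\epsilon$ of an affine function in $L^2$ on each of two overlapping intervals, it is within $C\epsilon$ of a single affine function on their union. Hence $\bh_l$ is within $C(E[m_\theta^2])^{1/2}$ of an affine function on $I_l$. By normalization, this bounds $\|\bh_l\|_2$. The bound on $\gamma$ follows because $E[W'W]$ is nonsingular.
\end{proof}

In the next lemma we fix $l$ and omit it from the notation. We write $h^\flat(t)=\{h(t)-h(0)\}/t$, so that $h=a+tg$ has $a=h(0)$ and $g=h^\flat$.

\begin{lemma}\label{lem:one}
The following hold for all small $\lambda$ and all $h=a+tg$ with $[g]<\infty$.
\begin{itemize}
\item[(i)] $|a|+|B(h)|\le C\sqrt T\|h\|_A$.
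\item[(ii)] $|a|+\sup_A|g|\le C\lambda^{-\bar\tau/2}\|h\|_A$.
\item[(iii)] There is a function $h$ with $(a,B(h))=(\sqrt T,0)$. Unless the regressor is separated, there is also one with $(a,B(h))=(0,\sqrt T)$. Both satisfy $\|h\|_A\le C$ and vanish on $A\cap\{-R,R\}$.
\item[(iv)] Under \textup{(M)} there are functions $q_1,q_2$ in the two-sided case, and $q_1$ in the one-sided case, that depend on $\lambda$ and vanish on $A\cap\{-R,R\}$, with the following properties as $\lambda\to0$. They are asymptotically orthonormal in $L^2(A)$, and $\int_{|t|>\epsilon}q_i^2\to0$ for each $\epsilon>0$. Also $[q_i^\flat]+\sup_A|q_i'|=o(\lambda^{-1/2})$. Uniformly over $\|h\|_A\le1$,
\begin{align*}
\frac a{\sqrt T}&=\sqrt{\frac2{\pi^2R}}\int_Aq_1h+o(1),\quad \frac{B(h)}{\sqrt T}=\sqrt{\frac2R}\int_Aq_2h+o(1)&&\text{(two-sided)},\\
\frac a{\sqrt T}&=\sqrt{\frac1{\pi^2R}}\int_Aq_1h+o(1)&&\text{(one-sided)}.
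\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: parts (i) and (iii) under (S).} Put $\epsilon=1/T$, so that $\epsilon^{s+1}=\sqrt\lambda$, and let $A'=A\cap[-\epsilon,\epsilon]$. Let $\bar g$ be the Taylor polynomial of $g$ at $0$ of degree $s-1$. Then $|g-\bar g|\le C\epsilon^{s-1/2}[g]$ on $A'$, so the polynomial $a+t\bar g$ has $L^2(A')$ norm at most $C\|h\|_A$. Rescaling and the equivalence of norms on polynomials of degree $s$ give
\[
|a|+\epsilon\sup_{A'}|g|\le C\epsilon^{-1/2}\|h\|_A .
\]
This bounds $a$ and $\int_{A'}g$. On $A\setminus A'$ write $g=h/t-a/t$. The integral of $h/t$ is $O(\sqrt T\|h\|_A)$. The integral of $a/t$ is $0$ in the two-sided case and $a\log(RT)$ in the one-sided case. This proves (i).

If $\phi$ is smooth with support in $(-1,1)$, then $h(t)=\sqrt T\phi(Tt)$ has $g(t)=T^{3/2}\phi^\flat(Tt)$. So $[g]^2\le CT^{2s+2}$ and $\|h\|_A\le C$. A function $\phi$ supported in $(0,1)$ with $\int\phi(y)dy/y=1$ gives $(a,B)=(0,\sqrt T)$. A function with $\phi(0)=1$ gives $a=\sqrt T$. By (i), subtracting a bounded multiple of the previous function makes $B=0$.

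\emph{Step 2: tools for (M).} Put $N=\frac12\log(1/\lambda)$, and let $\|h\|_*^2=\sum_kR^{2k}h_k^2$ be the Hardy norm on the disc $|z|<R$. On a fixed compact subinterval of $A\cap(-R,R)$ we have $|g-g_0|\le C[g]$. Hence $|a|+|g_0|\le C(\|h\|_{L^2(A)}+[g])$, and
\begin{equation}\label{eq:hardy}
e^{-N}(\|h\|_*+\|g\|_*)\le C\|h\|_A .
\end{equation}
In the contour integrals below we may take $h$ analytic beyond the closed disc. The general case follows by applying the resulting inequalities to $h(\varsigma z)$ and letting $\varsigma\uparrow1$. Indeed, these functions and their difference quotients converge uniformly on $A$, and their Hardy norms are at most those of $h$ and $g$.

In the two-sided case put $\Psi(z)=\frac4\pi\artanh(z/R)$. It maps the upper half-disc onto the strip $0<\Im w<1$. In the other cases put
\[
\Psi(z)=\frac4\pi\artanh\sqrt{\frac{R(z-\rho)}{R^2-\rho z}},
\]
with $\rho=0$ if the regressor is one-sided, and with the root taken in the upper half-plane. This maps the disc slit along $A$ onto the same strip. Its boundary values on the two sides of $A$ are real and opposite, and $\Psi(t)\ge0$ denotes the upper one. The function $\Psi^2$ is analytic in the whole disc. In all cases $|\Im\Psi|=1$ on the circle, apart from logarithmic singularities at $A\cap\{-R,R\}$.

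Let $\phi$ be entire, and even unless the regressor is two-sided. Suppose that $|\phi(w)|+|\phi'(w)|\le C(1+|w|)e^{|\Im w|}$. For $0<N'\le N$, the function
\[
L_{\phi,N'}(z)=(1-z^2/R^2)^2\phi(N'\Psi(z))
\]
is analytic in the disc, vanishes on $A\cap\{-R,R\}$, and is bounded by $CNe^{N'}$.

Put $\|L\|_\circ=\sup_{|z|<R}|L|+\sup_A|L'|$. On the part of $A$ near $\pm R$, $\Psi$ is real and $(R^2-t^2)(|\Psi|+|\Psi'|)$ is bounded, so $|L_{\phi,N'}'|\le CN^2$. Cauchy's inequality applies on the rest of $A$. Thus
\begin{equation}\label{eq:circ}
\|L_{\phi,N'}\|_\circ\le C\Big(\sup_{|z|<R}|L_{\phi,N'}|+N^2\Big),\qquad \|L^\flat\|_\circ+[L]\le C\|L\|_\circ .
\end{equation}
The second inequality holds for any analytic $L$, by the maximum principle, Cauchy's inequality and Parseval's identity.

If $0\in A$ and $\phi(0)=0$, define on $A$
\[
k_\phi(t)=\phi(N\Psi(t))/t,\qquad \tilde k_\phi(t)=L_{\phi,N-\sqrt N}(t)/t,
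\]
and extend both by zero. By \eqref{eq:circ},
\begin{equation}\label{eq:small}
[\tilde k_\phi^\flat]+\sup_A|\tilde k_\phi'|\le CN^2e^{N-\sqrt N}=o(\lambda^{-1/2}).
\end{equation}

\emph{Step 3: the two-sided case.} Here $T=2N$. Integrate $h(z)e^{iN\Psi(z)}/z$ around the upper half-disc, indented at $0$. The exponential has modulus $e^{-N}$ on the arc, so
\[
\mathrm{p.v.}\int_A\frac{h(t)e^{iN\Psi(t)}}t\,dt=i\pi a+O(e^{-N}\|h\|_*).
\]
Let $\phi_1(w)=\pi^{-1}\sin w$ and $\phi_2(w)=1-\cos w$. Take imaginary and real parts, and use \eqref{eq:hardy} and $\mathrm{p.v.}\int_Ah/t=B(h)$. We obtain
\begin{equation}\label{eq:two}
a=\int k_{\phi_1}h+O(\|h\|_A),\qquad B(h)=\int k_{\phi_2}h+O(\|h\|_A).
\end{equation}

Put $\kappa=\Psi'(0)=4/(\pi R)$. Both $N^{-1}k_{\phi_i}(y/N)$ and $N^{-1}\tilde k_{\phi_i}(y/N)$ converge pointwise to $\phi_i(\kappa y)/y$. They are dominated by $C\min(1,1/|y|)$, so they also converge in $L^2(\R)$. The two limits have opposite parity, and
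\[
\int_\R\frac{\sin^2y}{y^2}\,dy=\int_\R\frac{(1-\cos y)^2}{y^2}\,dy=\pi .
\]
Hence $\|k_{\phi_1}\|_2^2\sim\kappa N/\pi=2T/(\pi^2R)$ and $\|k_{\phi_2}\|_2^2\sim\pi\kappa N=2T/R$.

With \eqref{eq:small} and \eqref{eq:two}, this proves (i), and (iv) for $q_i=\tilde k_{\phi_i}/\|k_{\phi_i}\|_2$. We have $\|q_i\|_A\to1$. By (iv), the matrix of values of $T^{-1/2}(a,B)$ at $q_1,q_2$ has an invertible limit. Linear combinations of $q_1$ and $q_2$ give (iii).

\emph{Step 4: the one-sided case.} Here $T=4N^2$. Let $J_k$ be the Bessel functions and $H_k^{(1)}$ the Hankel functions. Put
\[
F_0(w)=\tfrac{i\pi}2H^{(1)}_0(w),\qquad F_1(w)=\tfrac{i\pi}2wH_1^{(1)}(w).
\]
We use the following classical facts \citep{Wat}, for $k=0,1$.
\begin{itemize}
\item $F_k$ is analytic in the upper half-plane and continuous up to $\R\setminus\{0\}$.
\item For $w>0$, $F_k(-w)=\overline{F_k(w)}$ and $\Im F_k(w)=\frac\pi2w^kJ_k(w)$.
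\item As $w\to0$, $F_1(w)\to1$ and $F_0(w)=O(\log(1/|w|))$.
\item For $|w|\ge1$ and $\Im w\ge0$, $|F_k(w)|\le C|w|^{k-1/2}e^{-\Im w}$.
\item $J_k$ is entire, $|J_k(w)|\le e^{|\Im w|}$, and $\int_0^\infty J_1(w)^2dw/w=1/2$.
\end{itemize}

Let $(\varphi,F)$ be $(h/z,F_1)$ or $(g,F_0)$. Integrate $\varphi F(N\Psi)$ around the slit disc with a small disc at $0$ removed. The jump of $F(N\Psi)$ across the slit is $2i\Im F(N\Psi(t))$, so
\begin{equation}\label{eq:slit}
\int_A\varphi\,\Im F(N\Psi)\,dt=\pi\lim_{z\to0}z\varphi(z)F(N\Psi(z))-\frac1{2i}\oint_{|z|=R}\varphi\,F(N\Psi)\,dz .
\end{equation}
The logarithmic singularity at $R$ contributes nothing. On the circle, $F_1(N\Psi)$ and $F_0(N\Psi)$ have $L^2$ norms $O(\sqrt Ne^{-N})$ and $O(e^{-N})$. Let $\phi_3(w)=wJ_1(w)/2$ and $\phi_4(w)=1-J_0(w)$. Then \eqref{eq:hardy} gives
\begin{equation}\label{eq:onesided}
a=\int k_{\phi_3}h+O(\sqrt N\|h\|_A),\qquad \int_Ag=\int k_{\phi_4}(h-a)+O(\|h\|_A).
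\end{equation}

Near zero, $\Psi(t)\sim\kappa\sqrt t$ with $\kappa=4/(\pi\sqrt R)$. Both $N^{-2}k_{\phi_3}(y/N^2)$ and $N^{-2}\tilde k_{\phi_3}(y/N^2)$ converge pointwise to $\phi_3(\kappa\sqrt y)/y$. For $y\le N^2R/2$ they are dominated by $C\min(1,y^{-3/4})$. The remaining range is negligible, because $\int_{R/2}^R(k_{\phi_3}^2+\tilde k_{\phi_3}^2)=O(N)$. So the convergence holds in $L^2(0,\infty)$, and
\[
\|k_{\phi_3}\|_2^2\sim\frac{N^2\kappa^2}2\int_0^\infty\frac{J_1(w)^2}w\,dw=\frac T{\pi^2R}.
\]
This proves the bound on $a$ in (i), and (iv) for $q_1=\tilde k_{\phi_3}/\|k_{\phi_3}\|_2$.

Next, $|k_{\phi_4}(t)|\le C\min(N^2,1/t)$ and $|J_0(N\Psi(t))|\le C(N\sqrt t)^{-1/2}$. Splitting the integrals at $t=N^{-2}$ gives $\|k_{\phi_4}\|_2=O(N)$ and $\int k_{\phi_4}=\log T+O(1)$. By \eqref{eq:onesided}, $|B(h)|\le CN\|h\|_A$, which completes (i).

For (iii), let $\phi_5(w)=\sin^4(w/4)$ and $h=N^{-1}\tilde k_{\phi_5}$. Then $h(0)=0$ and $0\le h\le CN^{-1}\min(N^2,1/t)$. With \eqref{eq:small}, this gives $\|h\|_A\le C$. Also $h(t)/t\ge N^3/C$ for $0<t\le 1/(CN^2)$, so $B(h)\ge N/C$. A bounded multiple of $h$ has $(a,B)=(0,\sqrt T)$. Combining it with $q_1$ gives the other function.

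\emph{Step 5: the separated case.} Here $\Psi(0)=i\tau$ and $\sqrt T=e^{N\tau}$. Formula \eqref{eq:slit} holds with $\varphi=h/z$ and $F(w)=e^{iw}$. It gives
\[
\pi ae^{-N\tau}=\int_A\frac{h(t)\sin(N\Psi(t))}t\,dt+O(e^{-N}\|h\|_*)=O(\|h\|_A),
\]
which is (i). The function $h=L_{\cos,N}$ is bounded by $1$ on $A$ and by $4e^N$ on the disc. By \eqref{eq:circ}, $\|h\|_A\le C$. Since $h(0)=\cosh(N\tau)\ge\sqrt T/2$, (iii) follows.

\emph{Step 6: part (ii).} Let $\|h\|_A=1$. By (i), $|a|\le C\lambda^{-1/8}$ if $0\in A$, and $|a|\le C\lambda^{-\tau/2}$ otherwise. Let $A'\subset A$ be any interval of length $\epsilon=\lambda^{1/4}$. The oscillation of $g$ on $A'$ is at most $\epsilon^{1/2}[g]\le\lambda^{-3/8}$. Moreover,
\[
\min_{A'}|g|\,\Big(\int_{A'}t^2dt\Big)^{1/2}\le\|h-a\|_{L^2(A')}\le1+|a|\epsilon^{1/2}.
\]
The integral is at least $\epsilon^3/12$ in all cases, and at least $\rho^2\epsilon$ in the separated case. Either way $\min_{A'}|g|\le C\lambda^{-\bar\tau/2}$, which proves (ii).
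\end{proof}

\begin{lemma}\label{lem:tilt}
Let $P$ satisfy \eqref{eq:model} and Assumption \ref{ass:design}. Put $\bar U=U1\{|U|\le\log n\}$ and
\[
\psi_n=\frac{\bar U-E[\bar U|X]}{E[U\bar U|X]} .
\]
Then $E[\psi_n^2|X]\to1/\sigma^2(X)$ uniformly. Let $\theta_n\in\Theta$ satisfy $\sup|m_{\theta_n}|=O(n^{\bar\tau/2})$. For large $n$,
\[
dP_n=\big(1+n^{-1/2}m_{\theta_n}(X)\psi_n\big)\,dP
\]
is a probability law with the same density $f$. Its regression function is that of $P$ plus $n^{-1/2}m_{\theta_n}$, so $\delta(P_n)=\delta(P)+n^{-1/2}\delta(\theta_n)$. The conditional second and fourth moments of its error differ from those under $P$ by $o(1)$, uniformly.
\end{lemma}

\begin{proof}
The fourth-moment bound gives $E[\bar U|X]\to0$ and $E[U\bar U|X]\to\sigma^2(X)$ uniformly. This proves the first claim and shows that $|\psi_n|\le C\log n$. The density ratio therefore tends to one uniformly, and $n^{-1/2}m_{\theta_n}$ tends to zero uniformly. The remaining claims follow from $E[\psi_n|X]=0$ and $E[U\psi_n|X]=1$.
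\end{proof}

\begin{lemma}[{\citealp[Theorem 3.1]{RV}}]\label{lem:rud}
Let $y_1,\dots,y_n$ be i.i.d.\ vectors in a Euclidean space, with $|y_i|\le M$ and $\|E[y_iy_i']\|\le1$ in operator norm. There is an absolute constant $C$ such that
\[
E\Big\|\frac1n\sum_{i=1}^ny_iy_i'-E[y_1y_1']\Big\|\le CM\sqrt{\frac{\log n}n}
\]
whenever the right side is less than one.
\end{lemma}

The bound does not depend on the dimension. It extends to a separable Hilbert space by projecting on increasing finite-dimensional subspaces and using monotone convergence.

\end{document}
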